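\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Bk}{\textup{(B$_k$)}}
\newcommand{\Ik}{\textup{(I$_k$)}}

\title{Short Proofs for the Equilibria of Mixed Populations of\\
Conformists, Nonconformists, and Imitators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faced with two actions, a \emph{conformist} takes one that is common enough, a
\emph{nonconformist} takes one that is rare enough, and an \emph{imitator}
copies a highest earner. Le, Rajaee, and Ramazi determined all equilibria of a
finite well-mixed population of such individuals, assuming that the thresholds
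are not integers and that each imitator shares her payoff matrix with a
conformist or a nonconformist. We give a simpler proof under the same
assumptions. First, we replace their four lemmas and three classes of
equilibria by one observation about who can be a highest earner. Second, we
derive from this observation their stability criterion, which assumes at least
two non-imitators per payoff matrix. Third, we correct their invariance
criterion. Finally, we reprove their stochastic stability theorem, which
concerns one coordinating and one anticoordinating type and assumes that the
extreme state corresponding to each mixed equilibrium is an equilibrium. The
balance equations of the Markov chain take the place of Ellison's radius
theorem and yield an explicit bound at every error rate in $(0,1/2]$.
\end{abstract}

\section{Introduction}

Some individuals decide by counting how many others take an action, and some by
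looking at who does best. The former are \emph{best-responders}. They are
conformists or nonconformists according to whether an action gains or loses its
appeal as it spreads. The latter are imitators. When the three kinds share a
population, at which states is everyone satisfied? Which of these states
survive the deviation of one individual, and which are observed in the long run
when everyone occasionally errs?

Fu and Ramazi \cite{FR} studied heterogeneous populations of imitators, Ramazi
and Roohi \cite{RR} those of conformists and nonconformists, and Le and Ramazi
\cite{LR} those of best-responders and imitators playing anticoordination
games. Le, Rajaee, and Ramazi \cite{LRR} treated the three kinds together.
Their central result, on which their stability and stochastic stability
theorems are built, lists all equilibria \cite[Theorem~4.5]{LRR}. Its proof
first finds the form of an equilibrium. It then considers separately the states
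where none, all, or some of the imitators cooperate, and compares the utility
of the best cooperator with that of the best defector, once for necessity and
once for sufficiency. These populations are also the subject of the later
journal article \cite{LAR}, whose full text we have not consulted; our
comparisons and corrections refer to \cite{LRR}. Aghaeeyan and Ramazi \cite{AR}
recently analyzed the large-population limit.

Long-run behavior under rare errors is described by \emph{stochastic stability}
\cite{FY,KMR,Young}. For populations with two types, it is shown in \cite{LRR},
under a hypothesis recalled in Section~\ref{sec:stoch}, that if some
equilibrium is stochastically stable, then so is one where all imitators agree.
The proof goes through transition costs, basins of attraction, and a theorem of
Ellison \cite{Ellison}. The underlying principle, that stochastic stability
passes between equilibria linked by single errors, is due to N\"oldeke and
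Samuelson \cite{NS,Samuelson}.

We prove the equilibrium theorem, in the model of \cite{LRR}, without any case
distinction (Theorem~\ref{thm:eq}). The utilities of the best cooperator and
the best defector are awkward to follow, because they depend on which imitators
cooperate. We ask only which strategies the highest earners play. Once every
type has a satisfied best-responder, the answer depends on nothing but the
number of cooperators (Lemma~\ref{lem:top}). The same lemma gives the stability
criterion for populations with at least two best-responders per type
(Theorem~\ref{thm:stab}). Together with the balance equations, it gives the
two-type stochastic stability theorem (Theorem~\ref{thm:stoch}). The remaining
theorem of \cite{LRR}, an invariance criterion, is independent of these three
and fails as printed. For completeness, we prove a corrected version by
essentially the original boundary argument (Theorem~\ref{thm:inv}).

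The ingredients of Lemma~\ref{lem:top} have precedents. The imitation rule is
phrased through the strategies of the highest earners in \cite{FR}, attained
and attainable maximum utilities are compared in \cite{FR,AR}, and the
inequality between the two utilities of a type is used inside the cases of
\cite{LRR}. The simplification comes from applying that inequality once, before
any case arises. Our proofs use no result of the cited papers.

\section{Model}\label{sec:model}

We use the model of \cite{LRR}. Each of $n$ agents either cooperates ($C$) or
defects ($D$). A \emph{profile} $s\in\{C,D\}^n$ lists their strategies, and $k$
denotes the number of cooperators. Agents with the same payoff matrix
$\left(\begin{smallmatrix}R&S\\T&P\end{smallmatrix}\right)$, where
$R+P\neq T+S$, form a \emph{type}. A cooperator and a defector of this type
earn
\[
  C(k)=k(R-S)+nS \qquad\text{and}\qquad D(k)=k(T-P)+nP,
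\]
and the type \emph{prefers at $k$} the strategy with the larger utility. The
zero of $C-D$ is the \emph{temper} of the type. It is assumed not to be an
integer, so preferences are strict. An \emph{anticoordinating} type prefers
cooperation below its temper, and a \emph{coordinating} type prefers it above.
There are $b$ anticoordinating types, with utilities $C_i^a,D_i^a$, and $b'$
coordinating types, with utilities $C_i^c,D_i^c$. Their tempers are
\[
  \tau_1^a>\dots>\tau_b^a \qquad\text{and}\qquad \tau_1^c<\dots<\tau_{b'}^c .
\]
We extend these lists by a non-integer $\tau_0^a=\tau_{b'+1}^c$ above $n$ and
all tempers, and a non-integer $\tau_{b+1}^a=\tau_0^c$ below $0$ and all
tempers. For each $k\in\{0,\dots,n\}$, exactly one pair
$(j,j')\in\{0,\dots,b\}\times\{0,\dots,b'\}$ then satisfies
\begin{equation}\tag{B$_k$}
  \tau_{j+1}^a<k<\tau_j^a \qquad\text{and}\qquad \tau_{j'}^c<k<\tau_{j'+1}^c .
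\end{equation}
This condition says that the types preferring cooperation at $k$ are exactly
the anticoordinating types $1,\dots,j$ and the coordinating types $1,\dots,j'$.

There are $m\geq1$ imitators, and the other agents are best-responders. Among
the best-responders, $n_i^a$ are of anticoordinating type $i$ (nonconformists)
and $n_i^c$ are of coordinating type $i$ (conformists). As in \cite{LRR},
\emph{every type contains a best-responder}. At each time, one arbitrary agent
becomes active. A best-responder adopts the strategy that her type prefers. An
imitator adopts the strategy of the highest earners, and keeps her own if they
include both a cooperator and a defector. An agent is \emph{satisfied} if she
would not switch upon activation. Thus,
\begin{itemize}
  \item a best-responder is satisfied if and only if she plays the preferred
  strategy of her type;
  \item an imitator is satisfied if and only if some highest earner plays her
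  strategy.
\end{itemize}
A profile is an \emph{equilibrium} if all agents are satisfied. The
\emph{state} of a profile is the vector
\[
  \x=(x^I,x_1^a,\dots,x_b^a,x_{b'}^c,\dots,x_1^c)
\]
that counts the cooperating imitators and the cooperating best-responders of
each type. Every switch changes the state, so the equilibria are exactly the
profiles from which the state stays constant under all activation sequences.

\section{Numerical example}

In general, the state does not determine what the imitators do.

\begin{example}
Take two nonconformists, two conformists, and three imitators, of whom one has
the anticoordinating and two have the coordinating type. Let
\[
  C^a(k)=k,\qquad D^a(k)=2k-\tfrac92,\qquad C^c(k)=k-\tfrac32,\qquad D^c(k)=4,
\]
so that $\tau^a=9/2$ and $\tau^c=11/2$. At the state $(1,2,2)$, we have $k=5$,
and both nonconformists are unsatisfied. If the anticoordinating imitator
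defects, she is the highest earner, with $11/2$. If she cooperates, the highest
earners are cooperators, with $5$. At the state $(2,2,0)$, in contrast, all
best-responders are satisfied and earn $4$, and no imitator can earn more. This
state is an equilibrium whichever two imitators cooperate.
\end{example}

\section{Equilibria}

The example suggests that a satisfied best-responder makes the other agents of
her type irrelevant to imitation. We prove this and then read off the
equilibria.

\subsection{The highest earners}

With $\max\emptyset=-\infty$, define
\begin{align*}
  C_{j,j'}(k)&=\max\{C_1^a(k),\dots,C_j^a(k),\;C_1^c(k),\dots,C_{j'}^c(k)\},\\
  D_{j+1,j'+1}(k)&=\max\{D_{j+1}^a(k),\dots,D_b^a(k),\;
                        D_{j'+1}^c(k),\dots,D_{b'}^c(k)\}.
\end{align*}

\begin{lemma}\label{lem:top}
Consider a profile with $k$ cooperators at which every type has a satisfied
best-responder, and let $(j,j')$ satisfy \Bk. Then some highest earner
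cooperates if and only if $C_{j,j'}(k)\geq D_{j+1,j'+1}(k)$, and some highest
earner defects if and only if $C_{j,j'}(k)\leq D_{j+1,j'+1}(k)$.
\end{lemma}

\begin{proof}
An agent who does not play the preferred strategy of her type earns strictly
less than a satisfied best-responder of that type. So we may disregard all such
agents when looking for the highest earners. Among the others, every type is
present and plays only its preferred strategy. Hence, their best cooperator
earns $C_{j,j'}(k)$, and their best defector earns $D_{j+1,j'+1}(k)$.
\end{proof}

\subsection{Necessary and sufficient condition}

For $0\leq r\leq m$, $0\leq j\leq b$, and $0\leq j'\leq b'$, let
\[
  \x_{r,j,j'}=(r,n_1^a,\dots,n_j^a,0,\dots,0,n_{j'}^c,\dots,n_1^c),
  \qquad
  n_{r,j,j'}=r+\sum_{i=1}^{j}n_i^a+\sum_{i=1}^{j'}n_i^c,
\]
and consider the condition
\begin{equation}\tag{I$_k$}
\begin{aligned}
  C_{j,j'}(k)&\geq D_{j+1,j'+1}(k) &&\text{if } r>0,\\
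  C_{j,j'}(k)&\leq D_{j+1,j'+1}(k) &&\text{if } r<m.
\end{aligned}
\end{equation}
The following is \cite[Theorem~4.5]{LRR}.

\begin{theorem}\label{thm:eq}
A profile is an equilibrium if and only if its state is $\x_{r,j,j'}$ for some
$(r,j,j')$ that satisfies \Bk\ and \Ik\ at $k=n_{r,j,j'}$.
\end{theorem}

\begin{proof}
Let the profile have $k$ cooperators, $r$ of whom are imitators, and let
$(j,j')$ be the unique pair satisfying \Bk. The best-responders are all
satisfied if and only if the state is $\x_{r,j,j'}$. In that event,
$k=n_{r,j,j'}$ and Lemma~\ref{lem:top} applies. Some imitator cooperates
exactly when $r>0$, and some imitator defects exactly when $r<m$. So, by the
lemma, the imitators are all satisfied if and only if \Ik\ holds.
\end{proof}

\subsection{Interpretation of the results}

Whether a profile is an equilibrium depends only on its state, so we may speak
of equilibrium states. Moreover, $k$ determines $(j,j')$ through \Bk, and then
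$r$ through $k=n_{r,j,j'}$. There is thus at most one equilibrium state for
each number of cooperators, and all of them are found by testing
$0\leq r\leq m$ and \Ik\ for $k=0,\dots,n$.

\section{Stability analysis}

An equilibrium state $\x^*$ is \emph{stable} if $\|\x(0)-\x^*\|_1=1$ implies
$\|\x(t)-\x^*\|_1\leq1$ for all $t\geq0$ and all activation sequences.
Lemma~\ref{lem:top} needs only one satisfied best-responder per type, so it
remains usable after a single deviation. This gives the theorem of
\cite[Section~5]{LRR}, where we index $D$ as in the three lemmas that the
theorem summarizes.

\begin{theorem}\label{thm:stab}
Suppose that every type has at least two best-responders. Let
$(r,j,j')\notin\{(0,0,0),(m,b,b')\}$ and $N=n_{r,j,j'}$. Then $\x_{r,j,j'}$ is
a stable equilibrium if and only if \Bk\ and \Ik\ hold for $k=N-1,N,N+1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:eq}, we may assume that $\x^*=\x_{r,j,j'}$ is an
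equilibrium and consider only $k=N\pm1$. A profile at distance one from $\x^*$
arises from a profile with state $\x^*$ by switching one agent $p$, and has
$k=N\pm1$ cooperators. Every type has a best-responder other than $p$. Hence,
the best-responders other than $p$ are all satisfied if and only if \Bk\ holds,
and then Lemma~\ref{lem:top} applies.

(Sufficiency) By \Bk, \Ik, and the lemma, all agents other than $p$ are
satisfied. The only possible switch is that of $p$, which restores $\x^*$.

(Necessity) Each strategy is played by some best-responder at $\x^*$. Indeed,
\textup{(I$_N$)} forces $r=0$ if $(j,j')=(0,0)$ and $r=m$ if $(j,j')=(b,b')$,
and these triples are excluded. So for either value $k=N\pm1$, we may take $p$
to be a best-responder. If \Bk\ fails, another best-responder is unsatisfied.
If \Bk\ holds and \Ik\ fails, an imitator is unsatisfied by the lemma. Activate
this agent. She either changes a different coordinate than $p$ did, or changes
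the same coordinate in the same direction. The distance from $\x^*$ becomes
two, so $\x^*$ is not stable.
\end{proof}

\section{Positively invariant sets}

A nonempty set of profiles is \emph{invariant} if no activation leads out of
it. Fix $0\leq j_1<j_2\leq b+1$ and $0\leq j_1'<j_2'\leq b'+1$. The
nonconformists of types at most $j_1$ and the conformists of types at most
$j_1'$ are the \emph{fixed cooperators}. The nonconformists of types at least
$j_2$ and the conformists of types at least $j_2'$ are the \emph{fixed
defectors}. All other agents, including the imitators, are \emph{free}. Let $F$
be the number of fixed cooperators, let $G$ be $F$ plus the number of free
agents, and put
\[
  \ell=\bigl\lceil\max\{\tau_{j_2}^a,\tau_{j_1'}^c\}\bigr\rceil,
  \qquad
  h=\bigl\lfloor\min\{\tau_{j_1}^a,\tau_{j_2'}^c\}\bigr\rfloor .
\]
Let $\mathcal S$ be the set of profiles at which the fixed agents play as named
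and $\ell\leq k\leq h$.

\begin{theorem}\label{thm:inv}
If $\mathcal S$ is nonempty, it is invariant if and only if both of the
following hold.
\begin{enumerate}
  \item Either $F\geq\ell$, or $\tau_{j_2'-1}^c<\ell<\tau_{j_2-1}^a$ and some
  highest earner cooperates at every profile in $\mathcal S$ that has $k=\ell$
  and a cooperating imitator.
  \item Either $G\leq h$, or $\tau_{j_1+1}^a<h<\tau_{j_1'+1}^c$ and some
  highest earner defects at every profile in $\mathcal S$ that has $k=h$ and a
  defecting imitator.
\end{enumerate}
\end{theorem}

\begin{proof}
The fixed agents are satisfied throughout $\mathcal S$. So $\mathcal S$ can be
left only through the switch of a free cooperator at $k=\ell$ or of a free
defector at $k=h$. If $F\geq\ell$, there is no free cooperator at $k=\ell$. Let
$F<\ell$. Nonemptiness gives $\ell\leq\min\{G,h\}$, so each free agent
cooperates at some profile in $\mathcal S$ with $k=\ell$. Hence, no
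best-responder can cause the first kind of exit if and only if all
anticoordinating types below $j_2$ and all coordinating types below $j_2'$
prefer cooperation at $\ell$, that is,
$\tau_{j_2'-1}^c<\ell<\tau_{j_2-1}^a$. The rest of Condition~1 says that no
imitator can cause it. Exchanging the roles of cooperation and defection shows
that Condition~2 is equivalent to the absence of the second kind of exit.
\end{proof}

The theorem of \cite[Section~6]{LRR} has $m+F$ in place of $G$, apparently a
misprint. It also imposes the conditions on the highest earners at \emph{all}
states of $\mathcal S$ with $k=\ell$ or $k=h$. This is more than invariance
requires.

\begin{example}
Take $b=2$, $b'=1$, one best-responder of each type, and one imitator of
anticoordinating type~$1$, with
\[
  (C_1^a,D_1^a)=(\tfrac52,\,k),\qquad
  (C_2^a,D_2^a)=(0,\,k-\tfrac12),\qquad
  (C_1^c,D_1^c)=(k-\tfrac14,\,0).
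\]
For $j_1=j_1'=0$ and $j_2=j_2'=2$, we have $F=0<\ell=1$, and $\mathcal S$
consists of the profiles with $k\geq1$ at which the type-$2$ nonconformist
defects. She is satisfied there, and each of the other three agents is
satisfied as a lone cooperator. So $\mathcal S$ is invariant. However, as a
lone cooperator, the conformist earns $3/4$ while a defector earns $1$.
\end{example}

\section{Stochastic stability}\label{sec:stoch}

We now let the agents err, and compare the long-run probabilities of two
equilibria by following the flow of probability from one to the other.

\subsection{Set-up}

At each time, independently, agent $i$ becomes active with probability $p_i>0$
and disobeys her update rule with probability $\varepsilon\in(0,1/2]$. When
active at the profile $s$, she therefore switches with probability
$\sigma_i(s)=\varepsilon$ if she is satisfied and $\sigma_i(s)=1-\varepsilon$
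otherwise. This Markov chain on profiles is irreducible, so it has a unique
stationary distribution $\mu^\varepsilon$. By Cramer's rule, the entries of
$\mu^\varepsilon$ are rational functions of $\varepsilon$. Being bounded, they
converge as $\varepsilon\to0$. A profile $s$ is \emph{stochastically stable} if
$\lim_{\varepsilon\to0}\mu^\varepsilon(s)>0$.

In \cite{LRR}, agents with the same type and update rule have the same $p_i$,
and only the number of cooperators in each such group is recorded. The
stationary distribution of that chain is the image of $\mu^\varepsilon$. So one
of its states is stochastically stable exactly when some profile with that
state is, and it suffices to work with profiles.

\subsection{Preliminaries}

Call the switch of agent $i$ at the profile $s$ \emph{admissible} if she is
unsatisfied or $s$ is an equilibrium. The next lemma is a quantitative form of
the single-error principle of \cite{NS,Samuelson}.

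\begin{lemma}\label{lem:flow}
If successive admissible switches of agents $i_1,\dots,i_d$ lead from an
equilibrium $s$ to an equilibrium $\hat s$, then
$\mu^\varepsilon(\hat s)\geq p_{i_1}\cdots p_{i_d}\,\mu^\varepsilon(s)$ for all
$\varepsilon\in(0,1/2]$.
\end{lemma}

\begin{proof}
Let $q(u)=\sum_l p_l\sigma_l(u)$ be the probability of leaving the profile $u$
in one step. Suppose that an admissible switch of agent $i$ leads from $u$ to
$v$. Then $\sigma_i(u)=\max_l\sigma_l(u)\geq q(u)$. By stationarity, the flow
out of $v$ equals the flow into $v$ from the other profiles, so
\[
  \mu^\varepsilon(v)\,q(v)\;\geq\;\mu^\varepsilon(u)\,p_i\,\sigma_i(u)
  \;\geq\;p_i\,\mu^\varepsilon(u)\,q(u).
\]
Apply this to each switch in turn, and cancel $q(s)=q(\hat s)=\varepsilon$.
\end{proof}

\subsection{Binary-type populations: results}

Let $b=b'=1$. An equilibrium is \emph{extreme} if all imitators play the same
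strategy, and \emph{mixed} otherwise. By Theorem~\ref{thm:eq}, a mixed
equilibrium $s$ has $C_{j,j'}(k)=D_{j+1,j'+1}(k)$, so neither side is
$-\infty$. Hence, the conformists play one strategy, the nonconformists play
the other, and they earn the same. The \emph{corresponding extreme profile}
$\hat s$ is obtained by giving every imitator the strategy of the conformists.
As in \cite{LRR}, this sends the state $(r,n_1^a,0)$ to $(0,n_1^a,0)$ and the
state $(r,0,n_1^c)$ to $(m,0,n_1^c)$. The last assertion below is the theorem
of \cite[Section~7]{LRR}.

\begin{theorem}\label{thm:stoch}
Let $b=b'=1$. If $s$ is a mixed equilibrium and $\hat s$ is an equilibrium,
then
\[
  \mu^\varepsilon(\hat s)\;\geq\;\mu^\varepsilon(s)
  \prod_{i:\,s_i\neq\hat s_i}p_i
  \qquad\text{for all }\varepsilon\in(0,1/2].
\]
Consequently, if $\hat s$ is an equilibrium for every mixed equilibrium $s$,
then either no equilibrium is stochastically stable or some extreme equilibrium
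is.
\end{theorem}

\begin{proof}
Move from $s$ to $\hat s$ by switching, one at a time, the imitators at which
they differ. The number $k$ changes monotonically. Condition \Bk\ holds with
the same pair $(j,j')$ at both ends, and hence in between. So the
best-responders stay satisfied, and Lemma~\ref{lem:top} applies all along.

Let $\delta(k)$ be the utility of a conformist minus that of a nonconformist
along this path. The function $\delta$ is affine. By Theorem~\ref{thm:eq}, it
is zero at $s$ and nonnegative at $\hat s$, so it is nonnegative in between. By
Lemma~\ref{lem:top}, where $\delta=0$ the profile is an equilibrium, and where
$\delta>0$ every imitator who has yet to switch is unsatisfied. Thus, all the
switches are admissible, and Lemma~\ref{lem:flow} gives the inequality. Letting
$\varepsilon\to0$ gives the last assertion.
\end{proof}

\begin{remark}
The proof includes the case $\delta\equiv0$, in which the claim of \cite{LRR}
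that one error suffices to get from $s$ to $\hat s$ can fail. Take two
best-responders of each type, $m=3$, $C_1^a=D_1^c=0$, $D_1^a(k)=k-n-\frac12$,
and $C_1^c(k)=k-n-\frac32$. By Theorem~\ref{thm:stab}, every state $(r,2,0)$ is
a stable equilibrium. So one error cannot lead from $(2,2,0)$ to $(0,2,0)$.
\end{remark}

\section{Concluding remarks}

No agent outearns a satisfied best-responder of her own type, and an agent of
that type who plays the other strategy earns strictly less. This fact accounts
for the equilibrium and stability criteria of \cite{LRR} and, with the balance
equations, for the two-type stochastic stability theorem.
Lemmas~\ref{lem:top} and~\ref{lem:flow} hold for any number of types. With more
than two types, however, $\delta$ becomes a difference of two maxima of affine
functions, and its signs at the ends of a path no longer determine its sign in
between. We have not addressed stochastic stability in that setting, nor the
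explicit description of the minimal invariant sets left open in \cite{LRR}.

\begin{thebibliography}{99}

\bibitem{AR}
A.~Aghaeeyan and P.~Ramazi, \emph{From discrete to continuous mixed populations
of conformists, nonconformists, and imitators}, arXiv:2602.01492, 2026.

\bibitem{Ellison}
G.~Ellison, \emph{Basins of attraction, long-run stochastic stability, and the
speed of step-by-step evolution}, Rev. Econom. Stud., 67 (2000), pp.~17--45.

\bibitem{FY}
D.~Foster and H.~P. Young, \emph{Stochastic evolutionary game dynamics},
Theoret. Population Biol., 38 (1990), pp.~219--232.

\bibitem{FR}
Y.~Fu and P.~Ramazi, \emph{Evolutionary matrix-game dynamics under imitation in
heterogeneous populations}, arXiv:2006.03438, 2020.

\bibitem{KMR}
M.~Kandori, G.~J. Mailath, and R.~Rob, \emph{Learning, mutation, and long run
equilibria in games}, Econometrica, 61 (1993), pp.~29--56.

\bibitem{LAR}
H.~Le, A.~Aghaeeyan, and P.~Ramazi, \emph{Heterogeneous mixed populations of
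conformists, nonconformists, and imitators}, IEEE Trans. Automat. Control, 69
(2024), pp.~3373--3380.

\bibitem{LRR}
H.~Le, M.~Rajaee, and P.~Ramazi, \emph{Heterogeneous mixed populations of
coordinating, anticoordinating, and imitating individuals}, arXiv:2202.04782,
2022.

\bibitem{LR}
H.~Le and P.~Ramazi, \emph{Heterogeneous mixed populations of best-responders
and imitators: Equilibrium convergence and stability}, IEEE Trans. Automat.
Control, 66 (2021), pp.~3475--3488.

\bibitem{NS}
G.~N\"oldeke and L.~Samuelson, \emph{An evolutionary analysis of backward and
forward induction}, Games Econom. Behav., 5 (1993), pp.~425--454.

\bibitem{RR}
P.~Ramazi and M.~H. Roohi, \emph{Characterizing oscillations in heterogeneous
populations of coordinators and anticoordinators}, arXiv:2202.00223, 2022.

\bibitem{Samuelson}
L.~Samuelson, \emph{Stochastic stability in games with alternative best
replies}, J. Econom. Theory, 64 (1994), pp.~35--65.

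\bibitem{Young}
H.~P. Young, \emph{The evolution of conventions}, Econometrica, 61 (1993),
pp.~57--84.

\end{thebibliography}

\end{document}
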